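# Learning to Guess through Convex Losses: How Many Outputs Does Min-Sum Set Cover Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that solves problems by trial and error must learn which guesses to try first. Giannoulis, Pantis and Tzamos cast this task as *Min-Sum Set Cover*. They give a convex loss, with one output for each of the $n$ guesses, whose minimizer is within a factor $O(\log n)$ of the best order. We ask whether another convex loss, with any decoder, can do better. We prove that the best ratio achievable with $d$ outputs is

$$\Theta\left(1+\frac{n\log d}{d}\right)\qquad\text{for all } n,d\ge2 .$$

Their loss is therefore optimal for its size up to a constant, even against decoders with unlimited memory and computation. We also locate a threshold at ratio $4$. Every fixed ratio above $4$ takes $\Theta(n\log n)$ outputs, while every fixed ratio below $4$ takes at least $n^{3-o(1)}$. The lower bounds use no complexity assumptions.

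## 1 Introduction

Transformers can be trained to solve combinatorial problems by applying simple rules and guessing when the rules run out. In the framework of Giannoulis, Pantis and Tzamos [GPT25], a *guess node* chooses among $n$ moves, of which an unknown set $S\sim\mathcal D$ leads to a solution. Ordering the moves to hit $S$ early is the Min-Sum Set Cover problem [FLT04]. Their guess node outputs a distribution $\pi$ and samples from it until it succeeds. The expected number of trials, $1/\pi(S)$, is convex in $\pi$. They show that the minimizer of this loss is within the harmonic number $H_n$ of the best order, while Cross-Entropy can lose a factor of order $n$.

It is natural to blame the factor $H_n$ on sampling without memory. If $S$ is always a single move, such sampling can already lose a logarithmic factor, whereas Cross-Entropy followed by sorting is exactly optimal. Moreover, the greedy algorithm is a $4$-approximation for every $\mathcal D$ [FLT04]. One might therefore expect a better loss and decoder to achieve a constant ratio with the same $n$ outputs.

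Closest to this question is the theory of convex calibration dimension [RA16, FFW21]. It bounds the number of outputs that a convex loss needs for its decisions to be *exactly* optimal. Such bounds do not exclude a good approximation with far fewer outputs. NP-hardness does not settle the question either, since it applies only below ratio $4$ and only to efficient methods.

In this work, we show that the logarithm cannot be removed without enlarging the guess node, and we determine how much larger it must be (Table 1).

**Table 1:** Number of outputs of a convex loss with a given ratio. All lower bounds are proved here.

| Ratio | Sufficient | Necessary |
|---|---|---|
| $O(\log n)$ | $n$ [GPT25] | $\Omega(n)$ |
| fixed $\alpha>4$ | $O(n\log n)$ | $\Omega(n\log n)$ |
| $4$ | $n^2$ (in essence [BBFT21]) | $\Omega(n\log n)$ |
| fixed $\alpha<4$ | $2^n$ (estimate $\mathcal D$) | $n^{3-o(1)}$ |
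| $1+2^{-k}$, fixed $k\ge 2$ | $2^n$ (estimate $\mathcal D$) | $n^{k-o(1)}$ |

## 2 Methodology

**The guessing problem.** Let $\mathcal S$ be the family of nonempty subsets of $[n]$. For an order $\tau$ of $[n]$ and a distribution $\mathcal D$ on $\mathcal S$, put

$$T(\tau|S)=\min\{i:\tau_i\in S\},\qquad \mathrm{OPT}(\mathcal D)=\min_\tau\ \mathbb E_{S\sim\mathcal D}\,T(\tau|S).$$

In the contextual setting, $\mathcal D$ is the law of $S$ given the features available to the guess node. A wrong guess reveals only that it was wrong. Hence an adaptive policy, once its repeated guesses are deleted, is a random order.

**Definition 2.1.** A *convex loss with $d$ outputs* consists of a convex set $C\subseteq\mathbb R^d$, a function $\ell:C\times\mathcal S\to(-\infty,\infty]$ that is convex in its first argument, and a *decoder* that maps each $u\in C$ to a random order. Let $c(u,S)$ be the expected number of guesses this order needs to hit $S$. We assume that the risk $\mathbb E_{\mathcal D}\,\ell(u,S)$ attains a finite minimum whenever $\mathcal D$ has full support.

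The loss has *ratio* $\alpha\ge1$ if $\mathbb E_{\mathcal D}\,c(u,S)\le\alpha\,\mathrm{OPT}(\mathcal D)$ for every $\mathcal D$ and every minimizer $u$ of its risk.

Neither the loss nor the decoder has to be smooth, symmetric or efficiently computable. We write $\alpha(n,d)$ for the infimum of the ratios achievable with $d$ outputs, and $d(n,\alpha)$ for the least number of outputs achieving ratio $\alpha$.

**Summary of our contributions.** The first result determines the trade-off up to absolute constants.

**Theorem 2.1.** *For all $n,d\ge2$, we have $\alpha(n,d)=\Theta(1+(n\log d)/d)$.*

The second shows that nearly linear size stops being sufficient exactly at $4$, which is also the NP-hardness threshold of [FLT04].

**Theorem 2.2.** *As $n\to\infty$:*

*(i) $d(n,\alpha)=\Theta(n\log n)$ for every fixed $\alpha>4$, and $d(n,4)\le n^2$;*

*(ii) $d(n,\alpha)\ge n^3/(\log n)^{O(1)}$ for every fixed $\alpha<4$;*

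*(iii) $d(n,1+2^{-k})=\Omega(n^k/(\log n)^k)$ for every fixed integer $k\ge2$.*

## 3 Multi-head guessing – upper bounds

### 3.1 Method overview

We give the guess node several distributions, or *heads*, and switch between them as failures accumulate. The construction adapts the kernel rounding of Bansal, Batra, Farhadi and Tetali [BBFT21]. Both the exponential bound below and the calculation giving $4$ come from their analysis.

Fix $\varepsilon\in(0,1)$. For $i\in[n]$, let $h(i)=\min\{n,\lfloor(1+\varepsilon)^j\rfloor\}$, where $j\ge0$ is the least integer with $(1+\varepsilon)^j\ge\lceil i/2\rceil$. For $\varepsilon=0$, let $h(i)=\lceil i/2\rceil$. In both cases,

$$\lceil i/2\rceil\le h(i)\le(1+\varepsilon)\lceil i/2\rceil .$$

The output consists of one distribution $\pi^h$ on $[n]$ for each value of $h$, and the loss is

$$\ell(\pi,S)=\sum_{t=0}^{n-1}\exp\Big(-\sum_{i=1}^t\pi^{h(i)}(S)\Big).$$

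The decoder draws its $i$-th guess independently from $\pi^{h(i)}$ for $i\in[n]$, deletes repetitions, and appends the missing choices.

### 3.2 Results

**Theorem 3.1.** *This loss has ratio $4/(1-\varepsilon)$. It has $O(\varepsilon^{-1}n\log n)$ outputs if $\varepsilon>0$, and at most $n^2$ outputs if $\varepsilon=0$.*

*Proof.* The output counts follow from the definition of $h$. The loss is convex and continuous on a compact domain. Its $t$-th term bounds the probability that the first $t$ draws miss $S$, so $c(\pi,S)\le\ell(\pi,S)$. It thus suffices to exhibit one $\pi$ of small risk.

Let $\tau$ be optimal and let $\pi^h$ be uniform on $\tau_1,\dots,\tau_h$. Write $T=T(\tau|S)$ and $\beta=2/(1+\varepsilon)>1$. For $i\ge2T-1$ we have $h(i)\ge T$, so $\pi^{h(i)}(S)\ge\beta/(i+1)$. Therefore

$$\ell(\pi,S)\le 2T-1+\sum_{t\ge2T-1}\Big(\frac{2T}{t+2}\Big)^{\beta}\le 2T+\frac{2T}{\beta-1}=\frac{4T}{1-\varepsilon}.\qquad\square$$

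*Proof of the upper bound in Theorem 2.1.* Split $[n]$ into $m$ groups of size at most $\lceil n/m\rceil$, and replace $S$ by the set of groups it meets. This does not increase the optimum. Apply Theorem 3.1 to the groups with $\varepsilon=1/2$, and try all members of each selected group. This gives ratio $8\lceil n/m\rceil$ with $O(m\log m)$ outputs.

For large $d$, take $m=\min\{n,\lfloor c_0d/\log d\rfloor\}$ with a small absolute constant $c_0$. For bounded $d$, the trivial ratio $n$ suffices. $\square$

## 4 Beyond non-adaptive guessing – lower bounds

Our starting point is a known observation [RA16, FFW21]. A minimizer of a convex loss with $d$ outputs remains a minimizer if we change the distribution while preserving $d$ suitable expectations. We therefore begin with a distribution on which every order is slow. We then change it, preserving these expectations, until some order is fast.

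**Example 4.1.** Start with a uniformly random singleton. By Carathéodory's theorem, a distribution on $O(d)$ singletons can match any $d$ expectations, as well as the decoder's cost. This gives ratio $\Omega(n/d)$. Singletons give no lower bound at $d=n$, where Cross-Entropy and sorting are optimal.

**The logarithmic factor.** We use random sets of $\Theta(\log d)$ different sizes, weighted so that each size contributes $\Omega(n)$ to the cost of every order. The difficulty is that the preserved expectations involve arbitrary functions of $S$, and one function may constrain all sizes at once.

We show that, for some size, we can always move a prescribed amount of mass onto sets that share a choice. Otherwise, duality and sampling would produce a test of small VC dimension that separates a large random sample from its population. Repeating this step, with a potential that keeps the sizes in balance, lowers the optimum from $\Omega(n\log d)$ to $O(d)$. The proof is in Appendix C.

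**The threshold at four.** Here we take independent membership bits and replace a few of them by *pairwise independent* bits that are rarely all zero. This changes only moments of order at least three. We show that $n^3/\mathrm{polylog}(n)$ arbitrary expectations cannot rule out such a change at every location. The proof is in Appendix D.

**Remark 4.1.** The lower bounds also hold for differentiable non-convex losses on $\mathbb R^d$, provided that every full-support risk has a stationary point and the ratio is required at every stationary point. One uses gradients in place of subgradients in Lemma B.1.

## 5 Summary, limitations and future work

A guess node with $O(n)$ outputs and a convex loss must lose a factor $\Omega(\log n)$, however it is decoded. A logarithmic number of heads is necessary and sufficient for any fixed ratio above $4$. Below $4$, the number of outputs must be at least nearly cubic.

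These are worst-case statements about population minimizers, and they make no claim about the distributions that arise in Sudoku. We have not determined $d(n,\alpha)$ for $\alpha\le4$. In particular, we do not know whether polynomially many outputs suffice for some ratio below $4$.

## References

[AM09] P. Austrin, E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 2009.

[Ari96] E. Arikan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*, 1996.

[BBFT21] N. Bansal, J. Batra, M. Farhadi, P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. *SODA*, 2021.

[CUG12] C. Calauzènes, N. Usunier, P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *NeurIPS*, 2012.

[DMJ10] J. Duchi, L. Mackey, M. Jordan. On the consistency of ranking algorithms. *ICML*, 2010.

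[FFW21] J. Finocchiaro, R. Frongillo, B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218.

[FLT04] U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.

[GPT25] P. Giannoulis, Y. Pantis, C. Tzamos. Teaching Transformers to solve combinatorial problems through efficient trial & error. *NeurIPS*, 2025.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RA16] H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[SHB+19] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen, M. Médard. Why botnets work: distributed brute-force attacks need no synchronization. *IEEE Trans. Inf. Forensics and Security*, 2019.

[She11] A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

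[SLO18] K. Struminsky, S. Lacoste-Julien, A. Osokin. Quantifying learning guarantees for convex but inconsistent surrogates. *NeurIPS*, 2018.

[Zha26] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.

## A Related work

**Convex losses.** Several ranking objectives admit no calibrated convex loss with one score per item and a sorting decoder [DMJ10, CUG12]. The dimension bounds of [RA16, FFW21] allow arbitrary decoders but concern exact optimality. Guarantees for inconsistent quadratic losses appear in [SLO18]. For the Jaccard loss, [Zha26] proves an exponential bound for exact calibration, gives polynomial-size additive approximations, and leaves matching approximate lower bounds open. We know of no earlier bounds relating dimension to approximation ratio for Min-Sum Set Cover.

**Min-Sum Set Cover and guessing.** For singletons, the logarithmic comparison between independent sampling and the best order follows from [Ari96, SHB+19]. The blocks with inverse-square weights in Appendix D come from the hardness construction of [FLT04]. Pairwise independence is a familiar source of hardness [AM09]. Hiding a function with no low-degree terms on randomly chosen coordinates is the idea behind the pattern matrix method [She11].

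## B From convex losses to preserved expectations

Let $\Omega$ be a finite set with a map $x\mapsto S(x)\in\mathcal S$. All measures are nonnegative and need not be normalized. We write $|\mu|$ for total mass and set $\mathrm{OPT}(\mu)=\min_\tau\int T(\tau|S(x))\,d\mu$.

For a linear space $V$ of real functions on $\Omega$, write $\mu\equiv_V\nu$ if $\int\varphi\,d\mu=\int\varphi\,d\nu$ for all $\varphi\in V$. The next lemma is the subgradient argument of [RA16, FFW21], stated for ratios.

**Lemma B.1.** *Suppose a convex loss with $d$ outputs has ratio $\alpha$. For every measure $\nu$ on $\Omega$ and every $\eta>0$, there is a space $V$ with $\dim V\le d+1$ such that*

$$\mathrm{OPT}(\nu)\le\alpha\,\mathrm{OPT}(\mu)+\eta\qquad\text{whenever }\mu\equiv_V\nu .$$

*Proof.* Let $\sigma$ be a full-support measure on $\mathcal S$ of mass $\eta/(\alpha n)$. Let $D_\mu$ be the image of $\mu$ on $\mathcal S$, plus $\sigma$. Definition 2.1 is invariant under scaling, so it applies to these measures. Let $u$ minimize the risk of $D_\nu$.

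Every $D_\mu$ has full support. We may therefore restrict $C$ to the convex set where all $\ell(\cdot,S)$ are finite, and extend these functions by $+\infty$ outside it. For proper convex functions with a common domain, the subdifferential of a sum is the sum of the subdifferentials [Roc70, Theorem 23.8]. Hence there are $g_S\in\partial\ell(u,S)$ with $\sum_S D_\nu(S)g_S=0$.

Let $V$ be spanned by the $d$ coordinates of $g_{S(x)}$ and by $c(u,S(x))$. If $\mu\equiv_V\nu$, then $\sum_S D_\mu(S)g_S=0$, so $u$ also minimizes the risk of $D_\mu$. Thus

$$\mathrm{OPT}(\nu)\le\int c(u,S(x))\,d\nu=\int c(u,S(x))\,d\mu\le\alpha\,\mathrm{OPT}(D_\mu)\le\alpha\,\mathrm{OPT}(\mu)+\eta.\qquad\square$$

## C The lower bound in Theorem 2.1

Unused outputs can be added to any loss, so we may assume that $d$ exceeds a large absolute constant.

### C.1 The hard distribution

Let $\mathcal I$ be the set of powers of two in $[d^{2/3},d^{3/4}]$, and let $L=|\mathcal I|=\Theta(\log d)$. For $s\in\mathcal I$, let $\nu_s$ be the uniform distribution on $\Omega_s=[n]^s$. Let $\Omega$ be the disjoint union of the $\Omega_s$, let $S(x)$ be the set of entries of the tuple $x$, and put

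$$\nu=\sum_{s\in\mathcal I}s\,\nu_s .$$

For any order, $T$ under $\nu_s$ is the minimum of $s$ independent uniform elements of $[n]$. Its mean is at least $n/(s+1)$, so

$$\mathrm{OPT}(\nu)\ge Ln/2.\tag{1}$$

**Theorem C.1.** *For every $V$ with $\dim V\le d+1$, there is $\mu\equiv_V\nu$ with $\mathrm{OPT}(\mu)=O(d)$. The implied constant is absolute.*

Together with (1) and Lemma B.1, this gives $\alpha(n,d)=\Omega((n\log d)/d)$. Since also $\alpha(n,d)\ge1$, Theorem 2.1 follows. For fixed $\alpha$ the bound forces $d/\log d=\Omega(n)$, and hence $d=\Omega(n\log n)$. With Theorem 3.1, this proves Theorem 2.2(i).

To prove Theorem C.1, we add the indicators of the sets $\Omega_s$ to $V$. From now on, $\dim V\le2d$.

### C.2 Planting one good guess

We use the Vapnik–Chervonenkis inequality in the following form.

**Lemma C.1.** *There is an absolute constant $K\ge32$ with the following property. Let $W$ be a space of real functions on a finite set, with $\dim W\le2d$. Fix a function $b$, and let $\mathcal R$ consist of the sets $\{w\ge b\}$ with $w\in W$. For independent random points $X_1,\dots,X_N$ with $N\ge Kd$, put*

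$$\Delta(R)=\frac1N\sum_{i=1}^N\big(\mathbf 1[X_i\in R]-\Pr[X_i\in R]\big).$$

*Then $\Pr[\max_{R\in\mathcal R}\Delta(R)\ge1/4]\le e^{-N/32}$.*

*Proof.* The VC dimension of $\mathcal R$ is at most $2d+1\le v:=3d$. Symmetrization, Sauer's lemma and Massart's lemma bound the expected maximum by $2\sqrt{2v\ln(eN/v)/N}$. This is at most $1/8$ for large $K$. Changing one point changes the maximum by at most $1/N$, so McDiarmid's inequality gives the claim. None of these steps requires identical distributions. $\square$

For $a\in[n]$, write $\Omega_{s,a}=\{x\in\Omega_s:a\in S(x)\}$. The next lemma is the main step.

**Lemma C.2.** *Let $\rho$ be a measure whose restriction $\rho_s$ to each $\Omega_s$ is nonzero and satisfies $\rho_s/|\rho_s|\le e^{s/100}\nu_s$. Let $J\subseteq\mathcal I$, and let $m_s$, for $s\in J$, be positive integers with*

$$N:=\sum_{s\in J}s\,m_s\ge Kd .$$

*Then there are $s\in J$, $a\in[n]$, a measure $\lambda$ on $\Omega_{s,a}$ and a measure $\rho'\le2\rho$ such that*

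$$|\lambda|=\frac{|\rho_s|}{32m_s}\qquad\text{and}\qquad\rho'+\lambda\equiv_V\rho .$$

*Proof.* Suppose not, and put $b_s=|\rho_s|/m_s$.

*Duality.* For each $(s,a)\in J\times[n]$, consider two compact convex subsets of the dual space $V^*$:

- the functionals $\varphi\mapsto\int\varphi\,d\lambda$, where $\lambda$ is a measure of mass $b_s/32$ on $\Omega_{s,a}$;
- the functionals $\varphi\mapsto\int\varphi\zeta\,d\rho$, where $|\zeta|\le1$ pointwise.

A common point would give the conclusion with $\rho'=(1-\zeta)\rho$. So the sets are strictly separated: some $\varphi\in V$ has $(b_s/32)\min_{\Omega_{s,a}}\varphi>\int|\varphi|\,d\rho$. After rescaling, we obtain $\varphi_{s,a}\in V$ with

$$\varphi_{s,a}\ge1\ \text{ on }\Omega_{s,a},\qquad\int|\varphi_{s,a}|\,d\rho<b_s/32.\tag{2}$$

*Sampling.* Independently draw $m_s$ tuples from $\rho_s/|\rho_s|$ for each $s\in J$. Give each draw from $\Omega_s$ weight $b_s$, and call the resulting measure $\hat\rho$. Then $\mathbb E\hat\rho\le\rho$. Each entry $x_i$ of a drawn tuple $x\in\Omega_s$ gives a point $(s,x_i)\in J\times[n]$. There are $N$ such points, counted with multiplicity. Define

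$$R=\Big\{(s,a):\int\varphi_{s,a}\,d\hat\rho\ge b_s/2\Big\}.$$

By (2) and Markov's inequality, any fixed $(s,a)$ belongs to $R$ with probability at most $1/16$.

In contrast, each sampled point $(s,x_i)$ belongs to $R$ with probability at least $15/16$. To see this, condition on its tuple $x$. That tuple contributes at least $b_s$ to $\int\varphi_{s,x_i}\,d\hat\rho$. The other draws are independent of $x$, and by (2) their total absolute contribution has mean less than $b_s/32$. It therefore exceeds $b_s/2$ with probability at most $1/16$.

Let $\hat p(R)$ be the fraction of sampled points in $R$, and let

$$p(R)=\sum_{s\in J}\frac{s\,m_s}{N}\cdot\frac{|\{a:(s,a)\in R\}|}{n}.$$

The nonnegative variable $1-\hat p(R)+p(R)$ has mean at most $1/8$. Hence $\hat p(R)-p(R)\ge1/4$ with probability at least $5/6$.

*Contradiction.* The space $W=\{(s,a)\mapsto y(\varphi_{s,a}):y\in V^*\}$ has dimension at most $2d$ and does not depend on the sample. The set $R$ lies in the family $\mathcal R$ defined by $W$ and $b(s,a)=b_s/2$.

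If the tuples were drawn from the distributions $\nu_s$ instead, the $N$ points would be independent, and $\hat p-p$ would be the function $\Delta$ of Lemma C.1. The event $\max_{\mathcal R}(\hat p-p)\ge1/4$ would then have probability at most $e^{-N/32}$. Our sample has density at most $\prod_{s\in J}e^{sm_s/100}=e^{N/100}$ with respect to that law. So $5/6\le e^{N/100-N/32}$, which is false for $N\ge32$. $\square$

### C.3 Proof of Theorem C.1

**Balancing the sizes.** We maintain a residual measure $\rho$, initially $\nu$, and a clock $z$, initially $0$. Let $M=256Kd$. At each step, put

$$u_s=\frac{|\rho_s|}{s},\qquad\Phi=\sum_{s\in\mathcal I}u_s^L,\qquad q_s=\frac{u_s^L}{\Phi}.$$

Let $J=\{s:q_s\ge1/(2L)\}$ and $m_s=\lceil2Kd\,q_s/s\rceil$. Since $\sum_{s\in J}q_s\ge1/2$, we have $\sum_{s\in J}s\,m_s\ge Kd$. Since $s\le d^{3/4}$ and $d$ is large, we also have

$$L\le m_s\le4Kd\,q_s/s\qquad(s\in J).$$

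Apply Lemma C.2 to obtain $s,a,\lambda,\rho'$. Set $\lambda$ aside, replace $\rho$ by $\rho'$, and advance the clock by $s/M$. Stop once $z\ge\ln d$.

Because $V$ contains the indicators of all sizes, a step multiplies the chosen $u_s$ by $1-1/(32m_s)$ and leaves the other $u_{s'}$ unchanged. Each normalized measure $\rho_{s'}/|\rho_{s'}|$ therefore grows pointwise by a factor of at most $4$ per step. Since $s\ge d^{2/3}$, there are $O(d^{1/3}\log d)$ steps. The total growth is at most $e^{d^{2/3}/100}$ for large $d$, so the hypothesis of Lemma C.2 holds throughout.

For $0\le L\theta\le1$ we have $(1-\theta)^L\le1-L\theta/2$. A step thus multiplies $\Phi$ by at most

$$1-\frac{Lq_s}{64m_s}\le e^{-Ls/M}.$$

Hence $\Phi\le Le^{-Lz}$ at all times. Since $L^{1/L}\le2$,

$$|\rho_s|\le s\min\{1,2e^{-z}\}\qquad\text{for every }s\in\mathcal I.\tag{3}$$

**The final measure.** Let step $j$ start at clock value $z_j$ and produce $s_j,a_j,\lambda_j$. By (3), the final residual has mass at most $(2/d)\sum_{s\in\mathcal I}s\le4d^{-1/4}\le1$. By Carathéodory's theorem for cones, it is $V$-equivalent to a measure $\rho^*$ with at most $2d$ atoms. The mass is unchanged, since $V$ contains the constants. Set

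$$\mu=\rho^*+\sum_j\lambda_j\equiv_V\nu .$$

**A fast order for $\mu$.** Give step $j$ the priority $\kappa_j=s_je^{-z_j/2}$. List the choices $a_j$ by decreasing priority, then one choice from each atom of $\rho^*$, then all remaining choices. Deleting repetitions only lowers the cost.

Fix $\kappa>0$ and a size $s$. Consider the steps of size $s$ with priority at most $\kappa$. Together they set aside at most the value of $|\rho_s|$ just before the first of them. At that moment $e^{-z}\le\kappa^2/s^2$, so by (3) this mass is at most $\min\{s,2\kappa^2/s\}$. Summing over powers of two gives

$$\sum_{j:\,\kappa_j\le\kappa}|\lambda_j|\le\sum_{s\le\kappa}s+\sum_{s>\kappa}\frac{2\kappa^2}{s}\le6\kappa .$$

Every set in the support of $\lambda_j$ contains $a_j$. So when $a_j$ is tried, the uncovered mass of $\sum_i\lambda_i$ is at most $6\kappa_j$. The cost of this part of $\mu$ is at most

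$$6\sum_j\kappa_j=6M\sum_j(z_{j+1}-z_j)e^{-z_j/2}\le6Me^{1/2}\int_0^\infty e^{-z/2}\,dz\le20M,$$

where we used $z_{j+1}-z_j\le1$. Finally, $\rho^*$ has mass at most $1$ and is covered within $O(d^{1/3}\log d)+2d\le3d$ guesses. Hence $\mathrm{OPT}(\mu)\le20M+3d=O(d)$. $\square$

## D Ratios below four

### D.1 Hiding a local dependence

Fix $p\in(0,1)$ and integers $2\le j\le k$. Let $Q$ be a distribution on $\{0,1\}^k$ under which any $j-1$ coordinates are independent Bernoulli$(p)$ variables. Let $\omega$ be the Bernoulli$(p)$ product measure on $\{0,1\}^r$. Norms and inner products below refer to $\omega$.

For a tuple $A$ of $k$ distinct coordinates, let $\omega_A$ have law $Q$ on $A$ and, independently, the product law elsewhere.

**Lemma D.1.** *For every $\gamma\in(0,1)$ there is $c_1>0$, independent of $r$, such that the following holds for large $r$. If $\dim V\le c_1r^j/(\ln r)^k$, then there are $A$ and $\mu\equiv_V\omega$ with*

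$$\int T\,d\mu\le\int T\,d\omega_A+3\sqrt\gamma\,\|T\|_2\qquad\text{for every function }T\ge0 .$$

*Proof.* Let $v=\dim V$. We may assume $v\ge1$ and $c_1\le1$. Implied constants depend only on $p,j,k,Q$.

*Truncation.* By Auerbach's lemma, $V$ has a basis $g_1,\dots,g_v$ with $\|g_i\|_1=1$ in which every $\varphi\in V$ has coefficients of absolute value at most $\|\varphi\|_1$. Let $Z=\{\sum_i|g_i|>v/\gamma\}$, so that $\omega(Z)\le\gamma$. The function $\tilde\varphi=\varphi\mathbf 1_{Z^c}$ satisfies

$$\|\tilde\varphi\|_\infty\le(v/\gamma)\|\varphi\|_1\le r^{j+1}\|\varphi\|_1 .$$

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$. For such a polynomial $h$ and $q>2$, hypercontractivity gives $\|h\|_q\le(q/\min\{p,1-p\})^{k/2}\|h\|_2$ [OD14, Theorem 10.21]. As in the standard proof of the level-$k$ inequalities, Hölder's inequality gives

$$\|\Pi\tilde\varphi\|_2^2=\langle\tilde\varphi,\Pi\tilde\varphi\rangle\le\|\tilde\varphi\|_1^{1-1/q}\,\|\tilde\varphi\|_\infty^{1/q}\,\|\Pi\tilde\varphi\|_q .$$

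Taking $q=\ln r$, we obtain

$$\|\Pi\tilde\varphi\|_2\le O\big((\ln r)^{k/2}\big)\,\|\varphi\|_1.\tag{4}$$

*Choosing the location.* Let $f_A=d\omega_A/d\omega-1$. In the orthonormal product basis of $L^2(\omega)$, its nonzero coefficients lie on sets $I\subseteq A$ with $|I|\ge j$. Its norm $\|f_A\|_2$ does not depend on $A$ or $r$.

Let $(h_i)$ be an orthonormal basis of $\{\Pi\tilde\varphi:\varphi\in V\}$, a space of dimension at most $v$. For uniformly random $A$ we have $\Pr[I\subseteq A]\le(k/r)^{|I|}$. By Cauchy–Schwarz,

$$\mathbb E_A\sum_i\langle f_A,h_i\rangle^2\le\|f_A\|_2^2\sum_i\sum_{|I|\ge j}\hat h_i(I)^2\Pr[I\subseteq A]=O(v/r^j).$$

Fix an $A$ for which the sum is at most its mean. By (4), if $c_1$ is small enough, then every $\varphi\in V$ satisfies

$$|\langle f_A\mathbf 1_{Z^c},\varphi\rangle|=|\langle f_A,\Pi\tilde\varphi\rangle|\le O\Big(\sqrt{v(\ln r)^k/r^j}\Big)\|\varphi\|_1\le\gamma\|\varphi\|_1 .$$

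*Exact correction.* By Hahn–Banach, there is a function $\zeta$ with $|\zeta|\le\gamma$ and $\langle\zeta,\varphi\rangle=\langle f_A\mathbf 1_{Z^c},\varphi\rangle$ for all $\varphi\in V$. Define

$$\frac{d\mu}{d\omega}=1+(1-\gamma)\big(f_A\mathbf 1_{Z^c}-\zeta\big).$$

Since $f_A\ge-1$, this density is at least $1-(1-\gamma)(1+\gamma)>0$. By construction, $\mu\equiv_V\omega$ and $\mu\le\omega_A+2\gamma\omega+\mathbf 1_Z\omega$. Cauchy–Schwarz bounds the integral of $T$ against the last two terms by $(2\gamma+\sqrt\gamma)\|T\|_2$. $\square$

### D.2 Proof of Theorem 2.2(ii)

Fix $k\ge3$ and let $n\to\infty$. Take $k$ disjoint blocks of $r=\lfloor n/k\rfloor$ choices, and let $\Omega=[k]\times\{0,1\}^r$. Let $S(b,x)$ be the subset of block $b$ indicated by $x$, or the whole block if $x=0$. On block $b$, let $\nu$ equal $b^{-2}\omega$ with $p=1/k$.

**Every order is slow under $\nu$.** Let $1\le h\le k$ and $t\le2h(k-1)$. Suppose that $(k-1)y_b$ of the first $t$ guesses lie in block $b$, so that $\sum_by_b\le2h$. Since $1-1/k\ge e^{-1/(k-1)}$, the uncovered mass is at least $\sum_bb^{-2}e^{-y_b}-o(1)$. The error term accounts for $x=0$.

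The inequality $e^y\ge1+y$ gives

$$b^{-2}e^{-y_b}\ge\begin{cases}h^{-2}\big(1+2\ln(h/b)-y_b\big),&b\le h,\\ b^{-2}-h^{-2}y_b,&b>h.\end{cases}$$

We have $\ln(h^h/h!)\ge h-1-\frac12\ln h$ and $\sum_{h<b\le k}b^{-2}\ge\frac1h-\frac1{h^2}-\frac1k$. The uncovered mass is therefore at least

$$\frac2h-\frac{3+\ln h}{h^2}-\frac1k-o(1).$$

Sum this over $2(h-1)(k-1)\le t<2h(k-1)$, and then over $h$. Since $\sum_{h\ge1}(3+\ln h)/h^2<5.9$, for large $n$ we get

$$\mathrm{OPT}(\nu)\ge(k-1)(4H_k-14).\tag{5}$$

**An equivalent measure has a fast order.** Let $Q$ produce a uniformly random unit vector with probability $1-1/k$, the all-ones vector with probability $1/k^2$, and zero otherwise. Each coordinate has mean $1/k$, and each product of two distinct coordinates has mean $1/k^2$. So $Q$ is pairwise independent, and $Q(0)\le1/k$.

Take $c_1$ from Lemma D.1 with $j=3$ and $\gamma=(9k)^{-2}$, and suppose $d+1\le c_1r^3/(\ln r)^k$. Apply that lemma on each block to the restriction of the space $V$ from Lemma B.1. This yields tuples $A_b$ and measures $\mu_b$ with $\mu=\sum_bb^{-2}\mu_b\equiv_V\nu$.

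Try $A_1,\dots,A_k$ first, and then cycle through the blocks, taking one untried choice from each. Choices outside the blocks come last. On block $b$, let $G$ be the index of the first $1$ among the coordinates outside $A_b$, with $G=0$ if there is none. Then $T\le k^2+kG$ always, and $T\le bk$ if $x$ is nonzero on $A_b$.

Under both $\omega$ and $\omega_{A_b}$, the variable $G$ is independent of the coordinates in $A_b$ and is dominated by a geometric variable of mean $k$. Hence

$$\int T\,d\omega_{A_b}\le bk+\frac1k\cdot2k^2,\qquad\|T\|_2\le3k^2 .$$

Lemma D.1 now gives $\int T\,d\mu_b\le(b+3)k$, so $\mathrm{OPT}(\mu)\le k(H_k+5)$. Combining this with (5) and letting $\eta\to0$ in Lemma B.1,

$$\alpha\ge\frac{(k-1)(4H_k-14)}{k(H_k+5)} .$$

The right side tends to $4$ as $k\to\infty$. Given $\alpha<4$, fix $k$ for which it exceeds $\alpha$. Our assumption on $d$ must then fail, so $d=\Omega(n^3/(\log n)^k)$. $\square$

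### D.3 Proof of Theorem 2.2(iii)

Use a single block with $r=n$, $p=1/2$ and $\nu=\omega$. Every order has cost at least $\sum_{t<n}(2^{-t}-2^{-n})=2-o(1)$, and satisfies $\|T\|_2\le\sqrt6$.

Let $Q$ be uniform on the vectors of odd weight in $\{0,1\}^k$. Any $k-1$ coordinates are independent fair bits, and $Q(0)=0$. Under $\omega_A$, an order that starts with $A$ has cost $\sum_{t<k}2^{-t}=2(1-2^{-k})$.

If $d+1\le c_1n^k/(\ln n)^k$, then Lemma B.1 and Lemma D.1 with $j=k$ give

$$\alpha\ge\frac{2-o(1)}{2(1-2^{-k})+3\sqrt{6\gamma}} .$$

For small fixed $\gamma$ and large $n$, this exceeds $1+2^{-k}$. Hence $d(n,1+2^{-k})=\Omega(n^k/(\log n)^k)$. $\square$
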